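\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\pp}{\succcurlyeq}
\newcommand{\rp}{\preccurlyeq}
\newcommand{\R}{\mathbb R}
\newcommand{\SC}{\mathcal C}
\newcommand{\step}[2]{\medskip\noindent{\sc Step #1} [#2]\\}
\newcommand{\pf}[1]{\bigskip\noindent{\sc #1.}}
\newcommand{\ep}{\hfill$\Box$\medskip}

\title{Anticomonotonicity for the Sure-Thing Principle:\\ Symmetric Rank Dependence in Savage's Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each choice in Ellsberg's three-color paradox is between anticomonotonic (``AC'') acts, and each choice in Allais' paradox is between comonotonic acts. We determine what Savage's sure-thing principle implies when it is imposed on only one of these two kinds of choices. We consider finite-valued acts and assume weak ordering, monotonicity, a version of Savage's continuity axiom, and that there is no best outcome or no worst outcome. The outcome set needs no other structure. Then (a) the AC restriction characterizes a nonexpected utility model, cumulative utility with symmetric (self-dual) event weights; (b) the restriction to choices between comonotonic acts implies the full principle; (c) an AC restriction of likelihood consistency characterizes Choquet expected utility. Result (a) can fail if both extreme outcomes exist. For the independence axiom, the AC cases are known to be the critical tests. For the sure-thing principle, (a) and (b) show that this role passes to the comonotonic choices.

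\medskip\noindent\textbf{Keywords}: Anticomonotonicity, sure-thing principle, rank dependence, symmetric capacities, Ellsberg paradox

\noindent\textbf{JEL Classification}: D81, C60
\end{abstract}

\section{Introduction}

The sure-thing principle of \citet{S54} says that a preference between two acts does not depend on the outcomes they have in common. Its two best-known counterexamples are built in opposite ways. In both choices of the three-color paradox of \citet{E61}, the two acts on offer are anticomonotonic (AC): they never vary in the same direction. In both choices of the paradox of \citet{A53}, they are comonotonic: they never vary in opposite directions.

\citet{PWW}, henceforth PWW, asked which models result if classical axioms are imposed only on AC acts. For the independence axiom of \citet{AA63}, they had expected to obtain the Choquet expected utility (CEU) of \citet{S89}. They obtained expected utility instead, and likewise recovered the classical models for bookmaking and asset pricing. They concluded that the AC cases are the critical tests of these axioms. More general models arose only from AC convexity, a condition introduced by \citet{ACV21} and studied further by \citet{HLW26}. All these axioms add or mix acts and thus need an algebraic structure on outcomes. The sure-thing principle needs none, and it was not considered.

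This paper answers the question of PWW for the sure-thing principle, in Savage's framework with finite-valued acts. We maintain weak ordering, monotonicity, and a version of Savage's continuity axiom, and we assume that a best and a worst outcome do not both exist.

Our main result, Theorem \ref{T.AC}, shows that the AC sure-thing principle does not lead back to expected utility. It holds if and only if preferences have a rank-dependent representation in which the weights of complementary events add up to the weight of the sure event. Rank dependence is a conclusion here. The axiom never compares similarly ranked acts, apart from constants, and yet it makes preferences among such acts additively separable. The model excludes Ellsberg's paradox and accommodates Allais'.

Theorem \ref{T.com} shows that choices between comonotonic acts do suffice for the full principle. Hence, under our assumptions, whoever violates the sure-thing principle also violates it in a test of Allais' type, but not necessarily in one of Ellsberg's type. This reverses the conclusion that PWW reached for independence. Theorem \ref{T.CEU} shows that their initial expectation comes true for another axiom: AC likelihood consistency characterizes CEU. The two AC axioms together characterize CEU with a symmetric weighting function.

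The closest earlier work is \citet{CW96}. They introduced cumulative utility for uncertainty and characterized it, for connected outcome spaces, by imposing the sure-thing principle when all four acts involved are mutually comonotonic. \citet{GJ88} studied a counterpart for risk. \citet{G87} and \citet{AW05} axiomatized CEU for rich state spaces, and \citet{G89} argued for symmetric weighting functions within CEU on grounds of duality. \citet{W96,W01} took a rank-dependent model as given and related properties of its weights to the sure-thing principle and its violations. We know of no earlier study of the AC sure-thing principle. Our proofs build on the additive representation theory of \citet{D60}, \citet{W89,W93}, and \citet{ChW93}.

\section{Basic definitions for Savage's framework}

Let $\Omega$ be a {\it state space} with a sigma-algebra of {\it events}, and let $\SC$ be a nonempty set of {\it outcomes}. An {\it act} is a measurable map from $\Omega$ to $\SC$ that takes finitely many values. The {\it preference relation} $\pp$ is a binary relation on acts, and it ranks outcomes through the constant acts. The act $X_EY$ agrees with $X$ on the event $E$ and with $Y$ on $E^c$. An event is {\it null} if any two acts that agree outside it are indifferent.

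Acts $X,Y$ are {\it comonotonic} if no states $\omega,\omega'$ satisfy $X(\omega)\succ X(\omega')$ and $Y(\omega)\prec Y(\omega')$. They are {\it AC} if no states satisfy $X(\omega)\succ X(\omega')$ and $Y(\omega)\succ Y(\omega')$.

\begin{assumption}[Structural Assumption]\label{SA}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item {\it Weak ordering}: $\pp$ is complete and transitive.
\item {\it Monotonicity}: if $E$ is nonnull, then $x\pp y\Leftrightarrow x_EX\pp y_EX$ for all outcomes $x,y$ and acts $X$.
\item {\it Continuity}: there is a measurable $T:\Omega\to[0,1)$ with the following property. For all acts $X\succ Y$ and outcomes $z$, there is $\delta>0$ such that $z_AX\succ Y$ and $X\succ z_AY$ whenever $A=\{T\in J\}$ for an interval $J$ of length at most $\delta$.
\item There is no best outcome or there is no worst outcome.
\end{enumerate}
\end{assumption}

Conditions (A1) and (A2) are Savage's P1 and P3. Condition (A3) is his P6 with all partitions supplied by one random device, such as a sequence of coin tosses. It does not require countable additivity. Condition (A4) strengthens his P5. It holds for money if more is always better, and it allows for bounded utility and for discrete outcomes. We assume Savage's P4 only where stated. It requires that $x_Ay\pp x_By\Leftrightarrow x'_Ay'\pp x'_By'$ whenever $x\succ y$ and $x'\succ y'$. By (A1) and (A2), indifferent outcomes are interchangeable, and we identify them.

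\begin{definition}\label{D.CU}
{\it Cumulative utility} holds if there exist $U:\SC\to\R$ and, for all outcomes $x\prec y$, nondecreasing set functions $W_{xy}$ with
\[
W_{xy}(\emptyset)=0,\qquad W_{xy}(\Omega)=U(y)-U(x),\qquad W_{xz}=W_{xy}+W_{yz}\quad(x\prec y\prec z),
\]
such that $\pp$ is represented by
\begin{equation}\label{CU}
I(X)=U(x_0)+\sum_{k=1}^m W_{x_{k-1}x_k}(X\pp x_k).
\end{equation}
Here $x_0\prec\dots\prec x_m$ is any list containing the outcomes of $X$, and $X\pp x_k$ abbreviates the event $\{\omega:X(\omega)\pp x_k\}$. The model is {\it symmetric} if
\begin{equation}\label{sym}
\text{for all }x\prec y\text{ and }E:\quad W_{xy}(E)+W_{xy}(E^c)=W_{xy}(\Omega).
\end{equation}
\end{definition}

{\it CEU} is the special case $W_{xy}=(U(y)-U(x))W$ for a single {\it weighting function} $W$. {\it Subjective expected utility} results if $W$ is also finitely additive. If each $W_{xy}$ is finitely additive, without proportionality being required, we speak of {\it state-dependent expected utility}.

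\section{The intuition of restricted sure-thing principles}\label{S.int}

The {\it sure-thing principle} requires that
\begin{equation}\label{STP}
\text{for all }X,Y,Z,Z',E:\quad Z_EX\pp Z_EY\ \Longleftrightarrow\ Z'_EX\pp Z'_EY.
\end{equation}
A test of the principle consists of two choices. We restrict the kind of choice that may be offered.

\begin{definition}
The {\it AC sure-thing principle} imposes Eq.\ \ref{STP} only if $Z_EX,Z_EY$ are AC and $Z'_EX,Z'_EY$ are AC. The {\it sure-thing principle for comonotonic choices} imposes it only if $Z_EX,Z_EY$ are comonotonic and $Z'_EX,Z'_EY$ are comonotonic.
\end{definition}

Ellsberg offers a choice between $(1,0,c)$ and $(0,1,c)$ on the colors red, black, and yellow, for $c=0$ and $c=1$. Both pairs are AC. Allais offers a choice between $(1,1,c)$ and $(0,5,c)$ on events of probability $0.01$, $0.10$, and $0.89$, again for $c=0$ and $c=1$. Both pairs are comonotonic. Allais' four acts are not mutually comonotonic, however, because the ranking of events changes from one choice to the other. Our second condition covers such tests, whereas the condition of \citet{CW96} does not.

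AC tests have a very special form. Two AC acts that agree on a nonempty event $E$ must be constant there. So suppose that their common outcome is raised from $x$ to $y\succ x$. In a state outside $E$, the acts cannot both be better than $x$, by AC of the first pair. Nor can they both be worse than $y$, by AC of the second pair. Hence $E^c$ splits into an event $A$ where $X\pp y$ and $Y\rp x$, and an event $B$ where $Y\pp y$ and $X\rp x$. The two acts cross at $E$, and only the outcome at the crossing can move.

Under cumulative utility, the two acts gain
\begin{equation}\label{gains}
W_{xy}(B^c)-W_{xy}(A)\qquad\text{and}\qquad W_{xy}(A^c)-W_{xy}(B),
\end{equation}
respectively. Symmetry makes these gains equal. An event then has the same weight in a ranking as in the reversed ranking, and AC tests cannot detect that its weight depends on its rank.

\section{Anticomonotonic choices: symmetric rank dependence}

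Our main result is that no other preferences pass all AC tests.

\begin{theorem}\label{T.AC}
Under Structural Assumption \ref{SA}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The AC sure-thing principle holds.
\item Symmetric cumulative utility holds.
\end{enumerate}
The symmetric representation in (ii) is unique up to a positive affine transformation.
\end{theorem}

Proofs are in the appendices. We sketch the one for (i) $\Rightarrow$ (ii). Arrange the states along a line. An act that decreases along the line is described by its jump points, and so is an act that increases. The axiom lets two such acts swap the jump points at which they cross. Repeated swaps yield a cancellation condition, which locally separates one jump point additively from the rest. Which jump point this is depends on the act, but every act with four or more outcomes has one. For four outcomes, the regions belonging to different jump points overlap enough to give full additivity. A connectedness argument shows that all arrangements of the states produce the same cardinal scale. A further swap gives symmetry, and induction covers any number of outcomes.

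\begin{example}
Let $\Omega=[0,1)$ with Lebesgue measure $\lambda$, and let $\SC=[0,\infty)$. Take CEU with $U$ strictly increasing and $W=w\circ\lambda$, where $w(p)=\sqrt p/(\sqrt p+\sqrt{1-p})$. Assumption \ref{SA} and symmetry hold, so every AC test is passed. If $U(0)=0$, $U(1)=1$, and $U(5)=1.2$, then Allais' paradox occurs, because
\[
w(0.11)-w(0.10)\approx0.01\ <\ 0.2\,w(0.10)=0.05\ <\ 1-w(0.99)\approx0.09.
\]
\end{example}

Empirical studies distinguish ambiguity aversion, where the weights of complementary events add to less than one, from insensitivity to changes in likelihood \citep{BHSW18}. In these terms, the AC sure-thing principle removes aversion and its opposite but allows for insensitivity.

Condition (A4) cannot be dropped from the theorem. If both extreme outcomes exist, then their events can interact without any AC test revealing it.

\begin{example}\label{Ex.extreme}
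Let $\Omega=[0,1)$, $\SC=[0,1]$, and let $\pp$ be represented by
\[
X\mapsto\int X\,d\lambda+\max\{0,\ \lambda(X=1)-\lambda(X=0)\}.
\]
Then (A1)--(A3) and the AC sure-thing principle hold, but cumulative utility does not. Appendix B verifies this.
\end{example}

\section{Comonotonic choices: the critical tests}

The same restriction with comonotonicity in place of AC loses nothing.

\begin{theorem}\label{T.com}
Under Structural Assumption \ref{SA}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The sure-thing principle holds.
\item The sure-thing principle for comonotonic choices holds.
\item State-dependent expected utility holds.
\end{enumerate}
If P4 holds as well, they are equivalent to subjective expected utility.
\end{theorem}

The contrast with the results of PWW has a simple source. Independence mixes two acts, and an AC mixture can reorder the states in many ways. The sure-thing principle moves a common outcome. In an AC test that outcome is trapped at the crossing of the two acts. In a test with comonotonic choices it can jump from one rank to another, and this exposes rank dependence.

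\section{Anticomonotonic likelihood consistency: Choquet expected utility}

Cumulative utility lets event weights depend on outcomes. To remove this dependence, we use an AC version of the conditions of \citet{G87} and \citet{AW05}.

A {\it ranked event} is a pair $(D,R)$ of disjoint events. For $x\prec y$, call $X'$ an {\it $(x,y)$-improvement of $X$ on $(D,R)$} if $X=x$ on $D$, $X'=y_DX$, all outcomes of $X$ on $R$ are $\pp y$, and all its outcomes outside $R$ are $\rp x$. If equal improvements on two ranked events preserve an indifference, they reveal that these ranked events have equal weight. Such revelations should not contradict each other.

\begin{definition}
{\it AC likelihood consistency} requires the following for all ranked events $(D,R)$ and $(D^*,R^*)$. For $i=1,2$, let $X_i'$ be an $(x_i,y_i)$-improvement of $X_i$ on $(D,R)$, and let $Y_i'$ be an $(x_i,y_i)$-improvement of $Y_i$ on $(D^*,R^*)$. Suppose that $X_i,Y_i$ are AC and $X_i',Y_i'$ are AC. Then any three of
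\[
X_1\sim Y_1,\qquad X_1'\sim Y_1',\qquad X_2\sim Y_2,\qquad X_2'\sim Y_2'
\]
imply the fourth.
\end{definition}

\begin{theorem}\label{T.CEU}
Under Structural Assumption \ref{SA}:
\begin{enumerate}[label=(\alph*)]
\item AC likelihood consistency holds if and only if CEU holds.
\item AC likelihood consistency and the AC sure-thing principle both hold if and only if CEU holds with $W(E)+W(E^c)=1$ for all events $E$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Under Assumption \ref{SA}, tests of Allais' type establish the whole sure-thing principle, and tests of Ellsberg's type establish exactly symmetric cumulative utility. In Savage's framework, AC restrictions therefore do lead beyond expected utility, and they can also serve to axiomatize CEU. Our results concern finite-valued acts on rich state spaces. We have not classified the additional preferences that arise if both a best and a worst outcome exist.

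\section*{Appendix A: Additive scales}

Assumption \ref{SA} is in force in both appendices, except in the verification of Example \ref{Ex.extreme}. Reversing $\pp$ preserves (A1)--(A3) and all our preference conditions. It also preserves all our models: replace $I$ by $-I$ and $W_{xy}(E)$ by $W_{xy}(\Omega)-W_{xy}(E^c)$. We therefore assume that {\it there is no best outcome}.

Subevents and finite unions of null events are null. By (A2), an act that is weakly better in every state is weakly preferred, and strictly so if it is strictly better on a nonnull event. A {\it level} is an indifference class of acts. Levels are ordered by preference and carry the order topology. We let an act also denote its level. Two real functions of levels {\it agree at} $\ell$ if they are positive affine transforms of each other on a neighborhood of $\ell$.

We use the following classical result (\citealp{D60}; \citealp{W89}, Chapter III).

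\begin{lemma}\label{L.Debreu}
Consider a continuous weak order on a product of $n\ge2$ open boxes in Euclidean spaces, each of which affects preference. Assume {\em coordinate independence}: the preference between two points that share a coordinate does not depend on its value. If $n=2$, also assume the Reidemeister condition
\[
(a,v)\sim(a',v'),\ \ (b,v)\sim(b',v'),\ \ (a,w)\sim(a',w')\ \Longrightarrow\ (b,w)\sim(b',w').
\]
Then the order is represented by a sum of $n$ continuous functions, one for each factor. Every other additive representation is a positive affine transform of this sum.
\end{lemma}

For $n=2$, the hexagon condition, a special case of the Reidemeister condition, already suffices. The uniqueness claim is Pexider's equation for monotone functions, so the other representation need not be assumed continuous.

\medskip\noindent{\bf Chains.}
A family of events $(A_\delta)_{\delta>0}$, increasing in $\delta$, {\it vanishes} if the following holds. For all $X\succ Y$ and every finite set of outcomes, there is $\delta$ such that the strict preference survives every change of one of the two acts within $A_\delta$ that uses those outcomes. By monotonicity, it suffices to assign the worst outcome involved to $X$, or the best to $Y$, on all of $A_\delta$. Hence $\{|T-t|\le\delta\}$ vanishes for each $t$. Making such assignments one after another shows that finite unions of vanishing families vanish.

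A {\it path} is an increasing family of events $(E_t)_{t\in[0,1]}$ with $E_0=\emptyset$ and $E_1=\Omega$ such that $E_{t+\delta}\setminus E_{t-\delta}$ vanishes for each $t$. Indices are truncated to $[0,1]$. A {\it chain} is a path with $E_t\setminus E_s$ nonnull whenever $s<t$. The reverse $(E_{1-t}^c)$ of a chain is a chain. If two chains pass through $E$, then following the first up to $E$ and the second thereafter gives a chain.

\begin{lemma}\label{L.chain}
Events $\emptyset=A_0\subset\dots\subset A_n=\Omega$ with nonnull successive differences lie on a chain. For $x\prec y$, the interval $[x,y]$ of levels is order isomorphic to $[0,1]$.
\end{lemma}

\noindent{\sc Proof.} Move from $A_{i-1}$ to $A_i$ through $A_{i-1}\cup(A_i\cap\{T<\tau\})$, $0\le\tau\le1$. Concatenation gives a path $(R_t)$. The level of $y_{R_t}x$ is continuous and nondecreasing in $t$, and so it takes all values in $[x,y]$. It is constant exactly across null increments. Its fibers are closed intervals. Ordered in the natural way, the fibers form a complete, dense, separable order with two endpoints, that is, a copy of $[0,1]$.

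Choose one event from each fiber, including all $A_i$. The resulting family has nonnull increments. Its small increments around a fiber $[a,b]$ lie in $R_{b+\varepsilon}\setminus R_{a-\varepsilon}$, which is covered by a null event and two vanishing families. So it is a chain. \ep

Bounded sets of levels can thus be treated as sets of real numbers.

\medskip\noindent{\bf Simplices.}
A chain and outcomes $x_0\prec\dots\prec x_m$ determine an $m$-dimensional {\it simplex} of acts. For $p$ in
\[
\Delta=\{p:1\ge p_1\ge\dots\ge p_m\ge0\},
\]
let $X^p$ be the act with outcomes in this list and $\{X^p\pp x_k\}=E_{p_k}$. Let $F(p)$ be its level. Then $F$ is continuous and strictly increasing, and it maps the interior $\Delta^\circ$ onto $(x_0,x_m)$. Every act with outcomes in the list equals, up to a null event, some $X^p$ for some chain.

Let $m\ge2$. An {\it additive scale} for the simplex is a continuous, strictly increasing $H:(x_0,x_m)\to\R$ such that $H(F(p))=\sum_k\alpha_k(p_k)$ on $\Delta^\circ$ for some functions $\alpha_k$. A {\it chart of index $k$} is an open box $B\subset\Delta^\circ$ with a continuous, strictly increasing $h:F(B)\to\R$ such that $h(F(p))=\alpha(p_k)+\eta(p_{-k})$ on $B$. The next lemma adapts the local-to-global method of \citet{ChW93} to charts that separate only one coordinate.

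\begin{lemma}\label{L.charts}
Suppose that charts cover $\Delta^\circ$. Then there is a continuous, strictly increasing $H:(x_0,x_m)\to\R$ such that, for every chart, $h$ is a positive affine transform of $H$ on $F(B)$. If $H\circ F$ is locally a sum of functions of single coordinates, then $H$ is an additive scale. In particular, an additive scale exists if $m\ge3$ and coordinate independence holds on a box around each point of $\Delta^\circ$.
\end{lemma}

\noindent{\sc Proof.} Let two charts contain $q$. Take a two-dimensional rectangle through $q$ whose directions include both indices. Both charts are additive on it, so they agree at $F(q)$ by Lemma \ref{L.Debreu}.

The set $\{p\in\Delta^\circ:F(p)=\ell\}$ is connected. Indeed, for $p\in\Delta^\circ$, $F$ strictly increases along the broken line from $(0,\dots,0)$ through $p$ to $(1,\dots,1)$. The point of this line at level $\ell$ depends continuously on $p$, which gives a retraction of $\Delta^\circ$ onto the set. Hence all charts that meet level $\ell$ agree at $\ell$. Any two functions $h$ are then affinely related on the intersection of their domains. Rescaling them successively along $(x_0,x_m)$ gives $H$.

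Suppose that $H\circ F$ is locally a sum of functions of single coordinates. The germ at $t$ of its $k$th summand, modulo constants, is locally constant on the convex set $\{p\in\Delta^\circ:p_k=t\}$, and therefore constant. These germs define a function $\alpha_k$ on $(0,1)$. The difference $H\circ F-\sum_k\alpha_k$ is locally constant and thus constant. The last claim now follows from Lemma \ref{L.Debreu}. \ep

As is known from \citet{W93}, additive scales may be unbounded at an extreme outcome. The next lemma allows for this. Each of our axioms will exclude it.

\begin{lemma}\label{L.scale}
Suppose that all three-dimensional simplices have additive scales. Then there is a continuous, strictly increasing function $I$ of levels, finite except that it may be $-\infty$ at a worst outcome, such that all these scales are positive affine transforms of restrictions of $I$.

Put $W_{xy}(E)=I(y_Ex)-I(x)$ whenever $I(x)$ is finite. If $n\ge3$ and all $n$-dimensional simplices have additive scales, then
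\begin{equation}\label{star}
I(X)=I\big((x_1)_{\{X\pp x_1\}}x_0\big)+\sum_{k=2}^mW_{x_{k-1}x_k}(X\pp x_k)
\end{equation}
for all $1\le m\le n$ and all acts $X\succ x_0$ with outcomes among $x_0\prec\dots\prec x_m$.
\end{lemma}

\noindent{\sc Proof.}

\step{1}{Faces}
For an additive scale, each $\alpha_k$ is continuous and increasing. Letting $p_k,\dots,p_m$ decrease to $0$ shows that $\alpha_k(0+)$ is finite for $k\ge2$. Similarly, $\alpha_k(1-)$ is finite for $k<m$. So the additive formula extends by continuity to $\Delta$ without the vertices $(0,\dots,0)$ and $(1,\dots,1)$. Deleting an outcome amounts to setting $p_1=1$, $p_k=p_{k+1}$, or $p_m=0$. An additive scale therefore restricts to an additive scale for every sublist of at least three outcomes.

\step{2}{One chain}
Fix a level $\ell$ that is not worst, and fix a chain. Consider the quadruples of outcomes that contain a pair $x\prec\ell\prec y$. If two quadruples share such a pair and a third outcome, then their scales are additive on a common triangle whose interior attains $\ell$. They agree at $\ell$ by Lemma \ref{L.Debreu}. Exchanging one outcome at a time extends this to all quadruples that contain the same pair. Any two such pairs lie in a common quadruple. So all the scales agree at $\ell$, and we can speak of the scale of the chain at $\ell$.

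\step{3}{Chains through one event}
Fix outcomes with $x_0\prec\ell\prec x_1\prec x_2\prec x_3$. Call $E$ {\it intermediate} if
\[
(x_2)_Ex_0\prec\ell\prec(x_3)_Ex_0.
\]
Then $E$ and $E^c$ are nonnull. Every path contains an intermediate event: go slightly back from the first $t$ with $(x_2)_{E_t}x_0\sim\ell$.

Take two chains through an intermediate $E$, and form the hybrid that follows the first up to $E$ and the second thereafter. Consider the open triangle of acts with outcomes $x_0,x_2,x_3$ whose two upper events come strictly before $E$. It attains every level between $x_0$ and $(x_3)_Ex_0$, and it is common to the first chain and the hybrid. Next consider the open triangle of acts with outcomes $x_0,x_1,x_2$ whose upper events come strictly after $E$. It attains every level between $(x_2)_Ex_0$ and $x_2$, and it is common to the hybrid and the second chain. Both triangles attain $\ell$. So all chains through $E$ have the same scale at $\ell$, denoted $S(E)$.

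If $E\subset E'$ are intermediate, then $S(E)=S(E')$. To see this, take an intermediate $E''$ slightly before $E$ on a chain. By Lemma \ref{L.chain}, $E''$ also shares a chain with $E'$.

\step{4}{All chains}
Let $E,E'$ be any intermediate events. For $r\in[0,1]$, put
\[
D_r=(E'\cap\{T<r\})\cup(E\cap\{T\ge r\}).
\]
Define a path through $D_r$ by $D_{r,t}=D_r\cap\{T<2t\}$ for $t\le1/2$ and $D_{r,t}=D_r\cup\{T<2t-1\}$ for $t\ge1/2$. Its intermediate events are nested, so they have a common scale $S_r$.

Suppose that $D_{r,t}$ is intermediate. The events $D_{r',t}$ and $D_{r,t}\cap D_{r',t}$ differ from it only within $\{|T-r|\le|r'-r|\}$. For $r'$ near $r$ they are therefore intermediate too, and Step 3 gives $S_{r'}=S_r$. Thus $S(E)=S_0=S_1=S(E')$. All chains have the same scale at $\ell$.

\step{5}{The formula}
Any two scales of three-dimensional simplices are now affinely related on the intersection of their domains. Fix two levels that are not worst, and normalize to $0$ and $1$ there all scales whose domains contain both. Together these define $I$ at all levels that are not worst. At a worst outcome, let $I$ be the limit.

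An additive scale of an $n$-dimensional simplex restricts to a quadruple containing $x_0$ and $x_n$. So it is an affine transform of $I$, and $I(X^p)=\sum_k\alpha_k(p_k)$ for suitable $\alpha_k$. By continuity this holds for all $p\neq(0,\dots,0)$. Evaluating at $p=(1,\dots,1,t,0,\dots,0)$ gives
\[
I((x_1)_{E_t}x_0)=\alpha_1(t)+\sum_{k\ge2}\alpha_k(0),\qquad W_{x_{k-1}x_k}(E_t)=\alpha_k(t)-\alpha_k(0)\quad(k\ge2).
\]
Changes on null events affect no term of Eq.\ \ref{star}, so that equation follows for $m=n$. A shorter list can be padded with better outcomes. \ep

Suppose that $I$ is finite, and put $U=I$ on outcomes. Eq.\ \ref{star} for the act $z_Ex$ and the list $x\prec y\prec z$ gives $W_{xz}=W_{xy}+W_{yz}$. So $U$ and the $W_{xy}$ meet the requirements of Definition \ref{D.CU}, and Eq.\ \ref{star} becomes Eq.\ \ref{CU}.

\section*{Appendix B: Proofs}

\noindent{\sc Proof of Theorem \ref{T.AC}.} Section \ref{S.int} showed that (ii) implies (i). Assume (i).

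\step{1}{Swaps}
Fix a simplex with $m\ge2$ and an outcome $x^*\succ x_m$. Put $p_0=1$ and $p_{m+1}=0$. For an index $k$, write $F(a,w)$ for $F(p)$, where $a=p_k$ and $w=p_{-k}$. For $0\le r\le c\le s\le1$, let $Y_k(r,c,s)$ be the act that yields
\[
x_0\text{ on }E_r,\qquad x_{k-1}\text{ on }E_c\setminus E_r,\qquad x_k\text{ on }E_s\setminus E_c,\qquad x^*\text{ on }E_s^c.
\]
It has at most four outcomes and is AC with every $X^p$. Its level $G_k(r,c,s)$ is continuous, nonincreasing in $r$, and strictly decreasing in $c$ and $s$. If $a,c\in[p_{k+1},p_{k-1}]\cap[r,s]$, then
\begin{equation}\label{swap}
F(a,w)\ge G_k(r,c,s)\ \Longleftrightarrow\ F(c,w)\ge G_k(r,a,s),
\end{equation}
and likewise with $\le$. Indeed, let $a<c$. The two acts on the left both yield $x_{k-1}$ on $E_c\setminus E_a$. Raising this outcome to $x_k$ gives the two acts on the right. We call an application of Eq.\ \ref{swap} a {\it swap}.

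\step{2}{Every interior point admits a swap}
Define
\begin{gather*}
L_k(p)=G_k(p_k,p_{k-1},1),\qquad M_k(p)=G_k(0,p_{k+1},p_k),\\
O_k=\{p\in\Delta^\circ:L_k(p)<F(p)<M_k(p)\}.
\end{gather*}
The set $O_k$ is open. Because $L_k$ and $M_k$ are nonincreasing in $p_k$, it meets each line in direction $k$ in an interval.

The sets $O_k$ cover $\Delta^\circ$. To see this, note first that $L_1=x_0<F<x_m<M_m$. For $k<m$, consider the events $E_{p_{k+1}}$, $E_{p_k}\setminus E_{p_{k+1}}$, and $E_{p_k}^c$. On them, the act defining $L_{k+1}$ yields $(x_0,x_k,x_{k+1})$, and the act defining $M_k$ yields $(x_{k-1},x_k,x^*)$. So $L_{k+1}<M_k$. Hence $p\in O_k$ for the first $k$ with $F(p)<M_k(p)$.

Every $p\in O_k$ has a {\it partner}, that is, a triple with $G_k(r,c,s)=F(p)$ and
\[
p_{k+1}<c<p_{k-1},\qquad 0<r<\min\{p_k,c\},\qquad \max\{p_k,c\}<s<1.
\]
This holds because these inequalities define a convex set whose closure contains the triples defining $L_k(p)$ and $M_k(p)$.

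\step{3}{Every point of $O_k$ lies in a chart of index $k$}
Let $(a_0,w_0)\in O_k$ have partner $(r,c_0,s_0)$. Write $G(c,s)=G_k(r,c,s)$. Choose open intervals $J\ni a_0,c_0$ and $K\ni s_0$ and an open box $N\ni w_0$, with $J\times N\subset\Delta^\circ$, such that swaps are permitted for all $a,c\in J$, $s\in K$, and $w\in N$. By continuity and strict monotonicity, there is a smaller box $J'\times N'$ around $(a_0,w_0)$ with two properties:
\begin{itemize}
\item every value of $F$ on it equals $G(c,s_0)$ for some $c\in J$;
\item for all $a,b\in J'$, there is $s\in K$ with $G(b,s)=G(a,s_0)$.
\end{itemize}
Fix $a,b,a',b'\in J'$, and take such an $s$ for $a,b$. We claim that, for all $w,w'\in N'$ with $F(a,w)=F(a',w')$,
\begin{equation}\label{Reid}
F(b,w)=F(b',w')\ \Longleftrightarrow\ G(a',s_0)=G(b',s).
\end{equation}
Take $c$ with $F(a,w)=F(a',w')=G(c,s_0)$. Two swaps give
\[
F(c,w)=G(a,s_0)=G(b,s),\qquad F(c,w')=G(a',s_0).
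\]
A third swap gives $F(b,w)=G(c,s)$. So the left side of Eq.\ \ref{Reid} says that $F(b',w')=G(c,s)$. By a fourth swap, this is equivalent to $F(c,w')=G(b',s)$, which is the right side.

The right side of Eq.\ \ref{Reid} does not involve $w$ or $w'$. This gives the Reidemeister condition on $J'\times N'$. Taking $a'=a$ and $b'=b$ shows that indifference between $(a,w)$ and $(a,w')$ does not depend on $a$. By continuity, strict preference does not depend on $a$ either. Coordinate independence for the other factor follows from monotonicity. Lemma \ref{L.Debreu} with $n=2$ provides the chart.

\step{4}{Three-dimensional simplices have additive scales}
Let $m=3$ and $p\in O_k$. We first show that the line through $p$ in direction $k$ meets some $O_j$ with $j\ne k$.

If $k=1$, then $M_1<x_1<F$ at the end $p_1=1$. So the line leaves $O_1$ within $\Delta^\circ$ and enters another $O_j$. If $k=3$, then $F<x_2<L_3$ at the end $p_3=0$, with the same consequence. If $k=2$, write $a=p_3$ and $b=p_1$, and suppose that the line misses $O_1$. Then $F\ge M_1$ along it. At the end $p_2=a$ this gives
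\[
F(b,a,a)\ge G_1(0,a,b)=G_2(a,b,b).
\]
A swap and $x^*\succ x_3$ yield
\[
F(b,b,a)\ge G_2(a,a,b)>G_3(a,b,1)=L_3(b,b,a).
\]
So the line meets $O_3$ near its other end.

It follows that the line contains a point $q\in O_k\cap O_j$ for some $j\ne k$. This is immediate if the part of the line in $\Delta^\circ$ lies in $O_k$. Otherwise, the interval cut out by $O_k$ has an endpoint in $\Delta^\circ$. That endpoint belongs to another open set $O_j$, and we take $q$ near it. In either case the segment $[p,q]$ lies in $O_k$.

Let $H$ be given by Lemma \ref{L.charts}, and put $\Phi=H\circ F$. Cover $[p,q]$ by finitely many charts of index $k$. For $w$ near $w_0=p_{-k}$, the difference $\Phi(t,w)-\Phi(t,w_0)$ is locally constant in $t$. So $\Phi=\alpha(t)+\eta(w)$ on a thin box around the segment. A chart of index $j$ at $q$ shows that $\eta$ is a sum of functions of its two coordinates near $w_0$. Thus $\Phi$ is a sum of functions of single coordinates near $p$. By Lemma \ref{L.charts}, $H$ is an additive scale.

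Lemma \ref{L.scale} now provides $I$, and Eq.\ \ref{star} holds for $m\le3$.

\step{5}{Symmetry}
Fix a chain and outcomes $x\prec y\prec z\prec x^*$. For $0<t<1$, put
\begin{equation}\label{phipsi}
\varphi(t)=I(y_{E_t}x),\qquad\psi(t)=I(y_{E_t^c}x).
\end{equation}
Given $a_0\in(0,1)$, take $c\in(0,1)$ with $\varphi(a_0)=\psi(c)$. For every $a$ near $a_0$, there are $r$ near $0$ and $s$ near $1$, with $a,c\in[r,s]$, such that
\[
\varphi(a)+W_{yz}(E_r)=\psi(c)+W_{yx^*}(E_s^c).
\]
By Eq.\ \ref{star}, this says that $F(a,r)=G_1(0,c,s)$ in the simplex with outcomes $x,y,z$. A swap gives
\[
\varphi(c)+W_{yz}(E_r)=\psi(a)+W_{yx^*}(E_s^c).
\]
Subtracting, we obtain $\varphi(a)+\psi(a)=\varphi(c)+\psi(c)$. So $\varphi+\psi$ is locally constant on $(0,1)$, and hence constant. Its limit at $1$ is $I(y)+I(x)$. Therefore $I(x)$ is finite, and Eq.\ \ref{sym} holds on the chain. Every event lies on a chain unless it or its complement is null, and then Eq.\ \ref{sym} is trivial.

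\step{6}{Any number of outcomes}
Let $\hat I$ be the symmetric functional defined by the right side of Eq.\ \ref{CU}. It equals $I$ on acts with at most four outcomes. Suppose that it does so on acts with at most $m$ outcomes, where $m\ge4$. It suffices to prove $I(X^p)=\hat I(X^p)$ for interior points $p$ of $m$-dimensional simplices.

Take $k$ with $p\in O_k$. Put $w=p_{-k}$, $a=p_{k+1}$, $b=p_{k-1}$, and
\[
d(t)=I(X^{(t,w)})-\hat I(X^{(t,w)}),\qquad t\in[a,b].
\]
The function $d$ is continuous. At each endpoint one outcome disappears, so $d(a)=d(b)=0$. Let $Q$ be the interval $\{t:(t,w)\in O_k\}$, which contains $p_k$.

We show that $d$ is constant on $Q$. Let $t_0\in Q$ have partner $(r,c,s_0)$. For $t$ near $t_0$, choose $s$ near $s_0$ with $F(t,w)=G_k(r,c,s)$. A swap gives $F(c,w)=G_k(r,t,s)$. Equality of the gains in Eq.\ \ref{gains} gives
\[
\hat I(X^{(t,w)})-\hat I(Y_k(r,c,s))=\hat I(X^{(c,w)})-\hat I(Y_k(r,t,s)).
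\]
Because $\hat I=I$ on the acts $Y_k$, this says that $d(t)=d(c)$. So $d$ is locally constant on $Q$, and hence constant.

Finally, $a$ or $b$ is an endpoint of $Q$. If neither were, then monotonicity of $F$, $L_k$, and $M_k$ in $t$ would give
\[
F(a,w)<G_k(a,b,1)\qquad\text{and}\qquad F(b,w)>G_k(0,a,b).
\]
A swap turns the second inequality into $F(a,w)>G_k(0,b,b)\ge G_k(a,b,1)$, contradicting the first. Hence $d=0$ on $Q$, and (ii) follows.

\step{7}{Uniqueness}
Any other symmetric representation $I'$ is additive on each simplex. By Lemma \ref{L.Debreu}, it agrees with $I$ at every level that is not worst. So it is a positive affine transform of $I$ on those levels. At a worst outcome $x$, symmetry gives $I'(x)=I'(y_Ex)+I'(y_{E^c}x)-I'(y)$, and likewise for $I$. Taking $E$ and $E^c$ nonnull extends the affine relation to $x$. \ep

\pf{Verification of Example \ref{Ex.extreme}} Conditions (A1)--(A3) hold, with $T$ the identity. Write $\kappa(X)$ for the second term of the functional. Consider an AC test, with $x<y$ and $A,B,E$ as in Section \ref{S.int}. Let $a,b,e$ be the measures of these events, and let $X,Y$ denote the two acts of either choice. The difference $\mu=\int(X-Y)\,d\lambda$ is the same in both choices. There are four cases.

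If $0<x<y<1$, then $\kappa$ does not change. If $x=0$ and $y=1$, then all acts are bets, and both choices are decided by comparing $a$ with $b$.

If $x=0$ and $y<1$, then $X=0$ on $B$ and $Y=0$ on $A$. Also $\lambda(X=1)\le a$ and $\lambda(Y=1)\le b$. If $\lambda(X=1)>b$, then $\mu>0$ and $\kappa(Y)=0$, so $X$ is strictly preferred in both choices. The case $\lambda(Y=1)>a$ is analogous. Otherwise, $\kappa$ is zero for all four acts.

If $x>0$ and $y=1$, then $X=1$ on $A$ and $Y=1$ on $B$. Also $\lambda(X=0)\le b$ and $\lambda(Y=0)\le a$. If $\lambda(X=0)>a$, then $\mu<0$ and $\kappa(X)\le\kappa(Y)$, so $Y$ is strictly preferred in both choices. The case $\lambda(Y=0)>b$ is analogous. Otherwise, $\kappa$ rises by $e$ for both acts. This proves the AC sure-thing principle.

On the simplex with $E_t=[0,t)$ and outcomes $0,\frac13,\frac23,1$, the functional equals
\[
(p_1+p_2+p_3)/3+\max\{0,\ p_1+p_3-1\}.
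\]
The points $(0.8,0.5,p_3)$ and $(0.7,0.6,p_3)$ are indifferent for $p_3=0.1$ but not for $p_3=0.4$. This is impossible under Eq.\ \ref{CU}. \ep

\pf{Proof of Theorem \ref{T.com}} Under (iii), Eq.\ \ref{CU} splits into a contribution of $E$ and a contribution of $E^c$, which gives (i). Clearly (i) implies (ii). Assume (ii).

In any simplex, take two points of a box in $\Delta^\circ$ with the same $k$th coordinate $a$, and raise it to $b$. This replaces the common outcome $x_{k-1}$ by $x_k$ on $E_b\setminus E_a$. All four acts are comonotonic, so coordinate independence holds on the box. Lemmas \ref{L.charts} and \ref{L.scale} give $I$ and Eq.\ \ref{star} for all $m$.

We derive additivity by changing the rank of a common outcome, as in \citet{W96,W01}. Fix $x\prec y\prec z$ and put $f(E)=I(y_Ex)$. We claim that, for disjoint events $A,B,D$ with $A$ nonnull,
\begin{equation}\label{incr}
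f(A\cup B\cup D)-f(A\cup B)=f(A\cup D)-f(A).
\end{equation}
Suppose first that the right side is at most $W_{yz}(A)$. By continuity, it then equals $W_{yz}(A')$ for some $A'=A\cap\{T<t\}$. By Eq.\ \ref{star},
\[
y_{A\cup D}x\sim z_{A'}(y_Ax).
\]
These acts are comonotonic, and they remain so if their common outcome $x$ on $B$ is raised to $y$. By (ii) they then remain indifferent, which gives Eq.\ \ref{incr}.

For general $D$, use the uniform continuity of $t\mapsto f(A\cup(D\cap\{T<t\}))$. It lets us cut $D$ into finitely many pieces whose successive increments are at most $W_{yz}(A)>0$. Add the pieces to $A$ one at a time and sum the resulting equations. This proves the claim.

Now let $C,D$ be disjoint and nonnull. In Eq.\ \ref{incr}, let $A$ decrease to $\emptyset$ along a chain through $C$, with $B=C\setminus A$. The limit is
\[
f(C\cup D)-f(C)=f(D)-I(x).
\]
So $I(x)$ is finite and $W_{xy}$ is additive, which proves (iii).

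Finally, (i), P4, and Assumption \ref{SA} imply Savage's P1--P6. These yield subjective expected utility for finite-valued acts \citep{S54}. The converse is immediate. \ep

\pf{Proof of Theorem \ref{T.CEU}} Under CEU, an $(x,y)$-improvement on $(D,R)$ adds $(U(y)-U(x))(W(R\cup D)-W(R))$ to the value of an act. Any three of the four indifferences include both indifferences for one $i$. These make the weights of the two ranked events equal, and the fourth indifference follows. Conversely, assume AC likelihood consistency.

\step{1}{Coordinate independence}
Fix a simplex with $m\ge3$, a point $p\in\Delta^\circ$, and an index $k$. Take an act $Y\sim X^p$ with the same outcomes and with $\{Y\pp x_i\}=E_{q_i}^c$, where $0<q_1<\dots<q_m<1$. Fix $j\ne k$. Let $G(c,s)$ be the level of the act obtained by replacing $q_k$ and $q_j$ by nearby values $c$ and $s$.

Let $(a,w)$ and $(b,w')$, with $k$th coordinates $a<b$, lie in a sufficiently small box around $p$. By continuity and strict monotonicity, there are $c>d$ and $s$ with
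\[
F(a,w)=G(c,q_j),\qquad F(b,w)=G(d,q_j),\qquad F(a,w')=G(c,s).
\]
Apply the axiom to $(x_{k-1},x_k)$-improvements on $(E_b\setminus E_a,E_a)$ and $(E_c\setminus E_d,E_c^c)$. It gives $F(b,w')=G(d,s)$. At both $a$ and $b$, the preference between $w$ and $w'$ is thus decided by the sign of $s-q_j$. This is coordinate independence. Lemmas \ref{L.charts} and \ref{L.scale} give $I$ and Eq.\ \ref{star} for all $m$.

\step{2}{Proportional weights}
Fix a chain and outcomes $x\prec y$ and $\tilde x\prec\tilde y$, with $x$ not worst. Define $\varphi,\psi$ by Eq.\ \ref{phipsi}, and define $\tilde\varphi,\tilde\psi$ likewise. Given $a_0\in(0,1)$, take $c$ with $\varphi(a_0)=\psi(c)$. Applying the axiom to improvements of constant acts on $(E_{a_0},\emptyset)$ and $(E_c^c,\emptyset)$ gives $\tilde\varphi(a_0)=\tilde\psi(c)$.

For $a<b$ near $a_0$, take $d<c$ with $\psi(d)-\psi(c)=\varphi(b)-\varphi(a)$. The bets $y_{E_a}x$ and $y_{E_c^c}x$ are nearly indifferent. Make them indifferent by raising $y$ to a fixed better outcome, either on a small event $E_r$ in the first bet or on a small event $E_s^c$ in the second. By Eq.\ \ref{star}, the $(x,y)$-improvements on $(E_b\setminus E_a,E_a)$ and $(E_c\setminus E_d,E_c^c)$ preserve this indifference. The same construction gives an indifferent AC pair for $\tilde x,\tilde y$. The axiom then yields
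\[
\tilde\varphi(b)-\tilde\varphi(a)=\tilde\psi(d)-\tilde\psi(c).
\]
Because $d$ depends only on $\varphi(b)-\varphi(a)$, equal increments of $\varphi$ near $a_0$ are equal increments of $\tilde\varphi$. So the continuous function $\tilde\varphi\circ\varphi^{-1}$ locally satisfies Jensen's equation, and it is affine.

Since $\varphi$ is bounded, so is $\tilde\varphi$, and $I(\tilde x)$ is finite. Moreover, $W_{xy}$ and $W_{\tilde x\tilde y}$ coincide after normalization, on every chain and hence on all events. This is CEU, and (a) is proved.

If the AC sure-thing principle also holds, then Step 5 in the proof of Theorem \ref{T.AC} applies to this same $I$ and gives $W(E)+W(E^c)=1$. The converse in (b) follows from (a) and Theorem \ref{T.AC}. \ep

\begin{thebibliography}{99}
\bibitem[Abdellaoui and Wakker(2005)]{AW05} Abdellaoui, M. and Wakker, P. P. (2005). The likelihood method for decision under uncertainty. {\it Theory and Decision}, 58, 3--76.
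\bibitem[Allais(1953)]{A53} Allais, M. (1953). Le comportement de l'homme rationnel devant le risque: Critique des postulats et axiomes de l'\'ecole am\'ericaine. {\it Econometrica}, 21, 503--546.
\bibitem[Anscombe and Aumann(1963)]{AA63} Anscombe, F. J. and Aumann, R. J. (1963). A definition of subjective probability. {\it Annals of Mathematical Statistics}, 34, 199--205.
\bibitem[Aouani et al.(2021)]{ACV21} Aouani, Z., Chateauneuf, A. and Ventura, C. (2021). Propensity for hedging and ambiguity aversion. {\it Journal of Mathematical Economics}, 97, 102543.
\bibitem[Baillon et al.(2018)]{BHSW18} Baillon, A., Huang, Z., Selim, A. and Wakker, P. P. (2018). Measuring ambiguity attitudes for all (natural) events. {\it Econometrica}, 86, 1839--1858.
\bibitem[Chateauneuf and Wakker(1993)]{ChW93} Chateauneuf, A. and Wakker, P. P. (1993). From local to global additive representation. {\it Journal of Mathematical Economics}, 22, 523--545.
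\bibitem[Chew and Wakker(1996)]{CW96} Chew, S. H. and Wakker, P. P. (1996). The comonotonic sure-thing principle. {\it Journal of Risk and Uncertainty}, 12, 5--27.
\bibitem[Debreu(1960)]{D60} Debreu, G. (1960). Topological methods in cardinal utility theory. In K. J. Arrow, S. Karlin and P. Suppes (eds.), {\it Mathematical Methods in the Social Sciences}, 16--26. Stanford University Press.
\bibitem[Ellsberg(1961)]{E61} Ellsberg, D. (1961). Risk, ambiguity, and the Savage axioms. {\it Quarterly Journal of Economics}, 75, 643--669.
\bibitem[Gilboa(1987)]{G87} Gilboa, I. (1987). Expected utility with purely subjective non-additive probabilities. {\it Journal of Mathematical Economics}, 16, 65--88.
\bibitem[Gilboa(1989)]{G89} Gilboa, I. (1989). Duality in non-additive expected utility theory. {\it Annals of Operations Research}, 19, 405--414.
\bibitem[Green and Jullien(1988)]{GJ88} Green, J. R. and Jullien, B. (1988). Ordinal independence in nonlinear utility theory. {\it Journal of Risk and Uncertainty}, 1, 355--387.
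\bibitem[He et al.(2026)]{HLW26} He, X., Liu, F. and Wang, R. (2026). Diversification preferences and risk attitudes. arXiv:2601.04067.
\bibitem[Principi, Wakker, and Wang(2023)]{PWW} Principi, G., Wakker, P. P. and Wang, R. (2023). Anticomonotonicity for preference axioms: The natural counterpart to comonotonicity. arXiv:2307.08542.
\bibitem[Savage(1954)]{S54} Savage, L. J. (1954). {\it The Foundations of Statistics}. Wiley.
\bibitem[Schmeidler(1989)]{S89} Schmeidler, D. (1989). Subjective probability and expected utility without additivity. {\it Econometrica}, 57, 571--587.
\bibitem[Wakker(1989)]{W89} Wakker, P. P. (1989). {\it Additive Representations of Preferences: A New Foundation of Decision Analysis}. Kluwer.
\bibitem[Wakker(1993)]{W93} Wakker, P. P. (1993). Additive representations on rank-ordered sets II: The topological approach. {\it Journal of Mathematical Economics}, 22, 1--26.
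\bibitem[Wakker(1996)]{W96} Wakker, P. P. (1996). The sure-thing principle and the comonotonic sure-thing principle: An axiomatic analysis. {\it Journal of Mathematical Economics}, 25, 213--227.
\bibitem[Wakker(2001)]{W01} Wakker, P. P. (2001). Testing and characterizing properties of nonadditive measures through violations of the sure-thing principle. {\it Econometrica}, 69, 1039--1059.
\end{thebibliography}

\end{document}
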